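# Acceleration and Slowdown under Distributed Neighbor Selection in Multi-agent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agents of an undirected leader-follower network can read the principal Laplacian eigenvector from their relative tempos and use it to select neighbors. This paper asks which selection rules shorten the settling time, for networks with edge weights at least one. For rules that follow only slower neighbors, we identify a local threshold. It compares the *bias* of the rule, a relative entropy, with an explicit *tolerance*. If every agent's bias is at most one and at most a fixed fraction $\theta<1/2$ of its tolerance, the settling time is $O(\sqrt{\Delta/\lambda}\,\ln^2 n)$ with high probability. Here $n$ is the number of agents, $\Delta$ the largest weighted degree and $\lambda$ the original convergence rate. If the bias exceeds the tolerance in a single local configuration of a follower, the rule slows some bounded-degree networks from $O(\ln n)$ to $n^{\Omega(1)}$. The rule of following all slower neighbors can slow them to $n^{1-\varepsilon}$, although it improves the smallest eigenvalue. Moreover, every deterministic edge-deletion rule based on a bounded neighborhood of the eigenvector either causes such a slowdown or gains only a constant factor on paths.

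## I. Introduction

In a consensus network each agent moves towards its neighbors, and the interaction graph determines how long agreement takes [1]. Shao, Pan, Mesbahi, Xi and Li [2] proposed to shorten this time by letting agents discard neighbors. They showed that the limiting ratio of the speeds of two agents, their *relative tempo*, is the ratio of two entries of a Laplacian eigenvector. In their *following the slower neighbor* (FSN) rule, an agent keeps exactly its slower neighbors. This preserves reachability from the input and raises the smallest eigenvalue to at least one. Directed networks are treated in [3].

### A. Motivation

The eigenvalue bound holds because the reduced Laplacian is triangular. It therefore holds for every rule that keeps a nonempty set of slower neighbors, and cannot tell such rules apart. Nor does it control the transient, since the reduced Laplacian is not normal [4]. Asymmetric vehicle platoons show a similar discrepancy between eigenvalues and performance [5]. It remains to determine which local rules make the agents agree sooner.

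The closest negative result concerns one particular rule. Steinerberger [6] studied steepest descent along the same kind of eigenvector as a way of finding short paths. Yancey and Yancey [7] showed that these paths can be arbitrarily long between nodes at bounded distance. On the positive side, square-root accelerations are known when agents have additional states, through lifting [8] or momentum [9]. We are not aware of an earlier criterion for general selection rules.

### B. Contribution

The main result is a threshold for rules that follow only slower neighbors. The rules may be randomized, may attenuate weights, and need not be continuous. The eigenvector defines a current along the edges, and a rule's bias measures how far its choices depart from the shares of this current. Bias above an explicit tolerance, in one configuration of a follower, can be amplified into an exponential slowdown (Theorem 2). Bias at most one and uniformly below half of the same tolerance guarantees a settling time of order $\sqrt{\Delta/\lambda}$, up to logarithms (Theorem 1).

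Second, the threshold classifies scale-free rules completely: only selection in proportion to the current avoids a slowdown (Corollary 1). In particular, FSN can be harmful, and so can its leaderless version (Corollary 3). For agents of bounded weighted degree, the threshold also gives the critical relative measurement error, $\Theta(\lambda^{1/4})$, and the critical number of random bits, $\frac12\log_2(1/\lambda)+O(1)$ (Corollary 2).

Third, no deterministic deletion rule both accelerates paths by an unbounded factor and avoids a slowdown. This holds even if the rule sees any fixed number of hops and may keep faster neighbors (Theorem 3).

The proofs use the classical random path of an acyclic flow [10, Ch. 3], standard entropy inequalities [11], and a random affine recursion of the type studied by Kesten [12]. The idea of amplifying a small separation in a cascade comes from isotope separation [13].

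### C. Organization

Section II fixes the model and §III explains the mechanism. The threshold is established in §IV. Leaderless networks are considered in §V and general deletion rules in §VI. Section VII lists what remains open, and the Appendix constructs the slow networks.

## II. Preliminaries

A *semi-autonomous network* (SAN) $\mathcal G$ is a connected undirected graph on $n\ge2$ agents with edge weights $w_{ij}\ge1$ and a nonempty set of leaders. The leaders receive a common constant input $u$. We regard the input as a node $0$ with $x_0=u$, and put $w_{i0}=1$ for leaders and $w_{i0}=0$ for followers. The dynamics is
$$\dot x_i=-\sum_{j=0}^n w_{ij}(x_i-x_j).$$
The error $x-u\mathbf 1$ evolves by $e^{-L_Bt}$, where $L_B=L+\operatorname{diag}(w_{i0})$ and $L$ is the graph Laplacian. Let $d_i=\sum_{j=0}^nw_{ij}$ and $\Delta=\max_i d_i$.

Let $\lambda$ be the smallest eigenvalue of $L_B$ and $v$ its positive eigenvector, and set $v_0=0$. By the Perron–Frobenius theorem, every positive eigenvector is a multiple of $v$. We have $n^{-2}\le\lambda\le1$. The upper bound follows from the test vector $\mathbf 1$, and the lower bound from Cauchy–Schwarz along a path from a largest entry of $v$ to node $0$. We call $w_{ij}(v_i-v_j)$ the *current* from $i$ to $j$.

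A *reduced network* $\bar{\mathcal G}$ has directed weights $0\le\bar w_{ij}\le w_{ij}$ with $\bar d_i=\sum_j\bar w_{ij}\ge1$, and a corresponding matrix $\bar L_B$. Its *settling time* is
$$T(\bar{\mathcal G})=\inf\{t:\|e^{-\bar L_Bt}\|_\infty\le1/2\}.$$
Using the Euclidean norm would change $T$ by at most a factor $O(\ln n)$. For the original network, symmetry gives
$$\frac{\ln2}{\lambda}\le T(\mathcal G)\le\frac{\ln(2\sqrt n)}{\lambda}.\tag{1}$$
The *dual walk* jumps from $i$ to $j$ at rate $\bar w_{ij}$ and is absorbed at $0$. The norm $\|e^{-\bar L_Bt}\|_\infty$ is its largest probability, over starting agents, of surviving until time $t$.

As in [2], selection takes place once the ratios $v_j/v_i$ have been measured. The time needed to measure them is not counted.

**Definition 1 (Views and rules).** The *view* of agent $i$ is the list of pairs $(w_j,r_j)=(w_{ij},v_j/v_i)$ over its neighbors, including node $0$ if $i$ is a leader. The *gap* of $j$ is $1-r_j$. Neighbor $j$ is *slower* if $r_j<1$ and *faster* if $r_j>1$. A *rule* assigns admissible weights $(\bar w_j)$, possibly random, to each view, and agents randomize independently. It is a *slower-neighbor rule* if only slower neighbors receive weight, and a *deletion rule* if $\bar w_j\in\{0,w_j\}$.

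A view determines $\lambda$ through the eigen-equation
$$\sum_jw_j(1-r_j)=\lambda.\tag{2}$$
By a *follower view* we mean any finite list with $w_j\ge1$, $r_j>0$ and $0<\lambda<1$ in (2).

**Definition 2 (Harmful rules).** A rule is *$\kappa$-harmful* if there are SANs with $n\to\infty$, a common value of $\lambda$ and bounded $\Delta$, on which $T(\bar{\mathcal G})\ge n^\kappa$ with probability tending to one. It is *harmful* if this holds for some $\kappa>0$.

By (1), these networks settle in time $O(\ln n)$ if left unchanged.

## III. A Motivational Scenario

Consider a follower with three unit edges and ratios $1.1$, $0.999$ and $0.9$, so that $\lambda=0.001$. Less than one percent of its outgoing current goes to the neighbor with ratio $0.999$. Under FSN, the dual walk goes there half of the time.

Arrange scaled copies of this follower in lanes $m=1,\dots,N$, with many successive stages in each lane. Lead the small current from lane $m$ to lane $m/4$, and the large one to lane $3m/2$. On average a lane receives four small currents and two thirds of a large one for each copy that it feeds. Relative to the eigenvector entry at the junction, this amounts to
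$$4\cdot\frac{0.001}{0.999}+\frac23\cdot\frac{0.1}{0.9}\approx0.078.$$
The next copy needs $0.1/1.1\approx0.091$, and pendant followers can supply the difference. Leaders are therefore needed only at the boundary of the arrangement, and none are needed along the low lanes.

The dual walk, however, multiplies its lane number by $\frac12(\frac14+\frac32)=\frac78$ on average. It stays in the low lanes and misses the leaders for a time polynomial in $N$. The next section identifies when this separation of the walk from the current is possible.

## IV. Semi-Autonomous Networks

### A. Bias and Tolerance

For a view, define
$$a=\sum_{r_j<1}w_j(1-r_j),\qquad c=\sum_{r_j>1}w_j\Big(1-\frac1{r_j}\Big).$$
By (2), $a\ge\lambda$. For a slower neighbor $j$ and a slower-neighbor rule, put
$$q_j=\frac{w_j(1-r_j)}a,\qquad p_j=\mathbb E\,\frac{\bar w_j}{\sum_k\bar w_k}.$$
Thus $q$ gives the shares of the outgoing current and $p$ the shares assigned by the rule. The dual walk visits each agent at most once. Hence, averaged over the agents' choices, its sequence of positions is a Markov chain with transition probabilities $p$.

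**Definition 3.** The *bias* and the *tolerance* of the rule at the view are
$$D=\sum_jp_j\ln\frac{p_j}{q_j},\qquad \tau=\ln\frac ac+\sum_{j\ne0}p_j\ln\frac1{r_j},$$
with $\tau=\infty$ if $c=0$.

**Lemma 1.** *A view of total weight $d$ has $\tau\ge\sqrt{\lambda/d}$.*

*Proof.* Assume $c>0$, and let $f=a-\lambda=\sum_{r_j>1}w_j(r_j-1)$. Concavity of $x/(1+x)$ gives $c\le f/(1+f/d)$. Therefore
$$\frac ac\ge\Big(1+\frac\lambda f\Big)\Big(1+\frac fd\Big)\ge\big(1+\sqrt{\lambda/d}\big)^2.$$
Finally, $2\ln(1+s)\ge s$ on $[0,1]$. ∎

### B. Convergence Rate Enhancement

We first determine an amount of bias that every network can absorb.

**Theorem 1.** *Fix $0\le\theta<1/2$. Suppose that the agents of a SAN choose their weights independently, follow only slower neighbors, and satisfy*
$$D_i\le\min\{\theta\tau_i,1\}\quad\text{for all }i.$$
*Then, with probability at least $1-1/n$,*
$$T(\bar{\mathcal G})\le C_\theta\sqrt{\Delta/\lambda}\,\ln^2n,\tag{3}$$
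*where $C_\theta$ depends only on $\theta$. For deterministic choices, one factor $\ln n$ can be omitted.*

*Proof.* Fix a starting agent $X_0$ and write a path to the input as $X_0,\dots,X_{\ell-1},0$. Let $P$ and $Q$ be its laws under the transition probabilities $p_{ij}$ and $q_{ij}$.

On edges between agents with $v_i>v_j$, define
$$A_{ij}=q_{ij}\frac{a_j}{c_j},\qquad A'_{ij}=q_{ij}\frac{v_i}{v_j}.$$
The definition of $c_j$ gives $\sum_ia_iq_{ij}=c_j$, so $\sum_ia_iA_{ij}\le a_j$. Equation (2) gives $\sum_ia_iA'_{ij}=a_j-\lambda\le a_j$.

Consequently the numbers $a_iA_{ij}/a_j$ define a substochastic chain that steps from $j$ to $i$. This chain is acyclic, and from any leader $z$ it visits $X_0$ with probability at most one. The products of entries of $A$ along all paths from $X_0$ to $z$ therefore sum to at most $a_z/a_{X_0}$. The same holds for $A'$. Multiplying by $q_{z0}=1/a_z$ and summing over $z$ yields
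$$\mathbb E_Q\prod_{t=1}^{\ell-1}\frac{a_{X_t}}{c_{X_t}}\le\frac n\lambda,\qquad \mathbb E_Q\frac{v_{X_0}}{v_{X_{\ell-1}}}\le\frac n\lambda.\tag{4}$$

For a positive function $Y$ of the path, Jensen's inequality and the chain rule for relative entropy give
$$\mathbb E_P\ln Y\le\ln\mathbb E_QY+\mathbb E_P\sum_{t=0}^{\ell-1}D_{X_t}.$$
Apply this to both variables in (4) and add. The first supplies the terms $\ln(a/c)$ of the tolerances, and the second supplies the terms $\sum_{j\neq0}p_j\ln(1/r_j)$. Using $D_{X_0}\le1$ and $D_{X_t}\le\theta\tau_{X_t}$, we obtain
$$(1-2\theta)\,\mathbb E_P\sum_{t=1}^{\ell-1}\tau_{X_t}\le2+2\ln\frac n\lambda\le2+6\ln n.$$
The tolerances in this sum are finite, since each of these agents has a faster neighbor. By Lemma 1, $\mathbb E_P\ell\le h$ for every start, where $h$ is an integer of order $\sqrt{\Delta/\lambda}\,\ln n/(1-2\theta)$.

All jump rates are at least one. For deterministic choices, Markov's inequality thus gives $T\le2h$.

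In general, the Markov property gives $P(\ell>2hk)\le2^{-k}$. Take $k=\lceil\log_2(4n^2)\rceil$. By Markov's inequality and a union bound, with probability at least $1-1/n$ the chosen network has the following property: from every start, the walk needs more than $2hk$ jumps with probability at most $1/4$. The first $2hk$ jumps take longer than $8hk$ with probability at most $1/4$. Hence $T\le8hk$. ∎

**Remark 1.** Zero bias is obtained by keeping one slower neighbor drawn from $q$. It is also obtained by the deterministic weights $\bar w_j=w_j(1-r_j)/\max_k(1-r_k)$ on slower neighbors. The power of $\lambda$ in (3) is optimal: on a path with a leader at one end, the walk needs $n=\Theta(\lambda^{-1/2})$ jumps.

### C. Convergence Rate Degradation

The main theorem shows that the tolerance is the correct scale for the bias. It constrains the rule at one view only.

**Theorem 2.** *Consider any slower-neighbor rule.*

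1. *If $D>\tau$ at some follower view, then the rule is harmful.*
2. *For all $\eta,\varepsilon\in(0,1)$ there is $\zeta>0$ with the following property. If some follower view satisfies*
$$\max_j|r_j-1|\le\zeta,\qquad\lambda\le\zeta a,\qquad\|p-q\|_1\ge\eta,$$
*then the rule is $(1-\varepsilon)$-harmful.*

*In both cases the slow networks have the same $\lambda$ as the view.*

The proof is in the Appendix.

**Remark 2.** For follower views with $\tau\le1$, Theorems 1 and 2 locate the admissible bias within a factor of two. The exponent in part 2 is essentially the largest possible, because a slower-neighbor rule always has $T(\bar{\mathcal G})\le2n$. The slow networks have many leaders, and this is necessary: with $m$ leaders $\lambda\le m/n$, so by (1) the slowdown is at most $O(m)$. Their degree bound depends on the view and on $p$ and, in part 2, on $\varepsilon$.

### D. Neighbor Selection in SANs

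A slower-neighbor rule is *scale-free* if $p$ depends only on the weights of the slower neighbors and the ratios of their gaps, the input being treated like any other neighbor. Examples are FSN, following the $k$ slowest neighbors, and selection proportional to $w_j(1-r_j)^\beta$.

**Corollary 1.** *A scale-free rule satisfies exactly one of the following.*

1. *It has $p=q$ at every view, and (3) holds on every SAN with probability at least $1-1/n$.*
2. *It is $(1-\varepsilon)$-harmful for every $\varepsilon\in(0,1)$.*

*Among the examples above, only $\beta=1$ is of the first kind.*

*Proof.* If $p=q$ always, apply Theorem 1. Otherwise take a view with $p\ne q$ and keep its slower neighbors, now regarded as agents. Multiply their gaps by a small $x>0$, which changes neither $p$ nor $q$. Add one faster neighbor of unit weight so that (2) gives $\lambda=x^2$. As $x\to0$, all ratios tend to one and $\lambda/a\to0$, so Theorem 2(2) applies. ∎

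Selection from noisy data is raised as an open direction in [2]. For systematic errors in the gaps, the threshold gives the required precision. It also gives the required amount of randomness.

**Corollary 2.**

1. *Suppose that each agent $i$ measures its gaps with relative errors at most $\frac17(\lambda/d_i)^{1/4}$. Then selection proportional to the measured currents achieves (3). Conversely, let $6\lambda^{1/4}\le\eta<1$. Suitable relative errors of size at most $\eta$, at agents with $d_i=3$ only, make any slower-neighbor rule harmful.*
2. *A deletion rule achieves (3) with $\lceil\frac12\log_2(1/\lambda)+\frac52\log_2d_i\rceil+2$ fair random bits at agent $i$. Conversely, a slower-neighbor deletion rule is harmful if, for some $\lambda$, it uses at most $\frac12\log_2(1/\lambda)-5$ bits on views of total weight $3$.*

*Proof.* For the positive statements we use Lemma 1 and Theorem 1 with $\theta=1/3$.

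Relative errors at most $\eta\le1/2$ give $|p_j/q_j-1|\le4\eta$. Hence $D\le\sum_j(p_j-q_j)^2/q_j\le16\eta^2$, which is at most $\frac13\sqrt{\lambda/d_i}$ in part 1.

With $b$ bits, round every $q_j$ except a largest one down to a multiple of $2^{-b}$, and give the remainder to the largest. There are at most $d_i$ neighbors, so $p_j/q_j\le1+d_i^22^{-b}$. Thus $D\le d_i^22^{-b}\le\frac14\sqrt{\lambda/d_i}$ in part 2.

For the converses, where $\lambda\le1/4$, consider the view $V_s$ with unit weights and ratios
$$1-s\sqrt\lambda,\qquad1-(1-s)\sqrt\lambda,\qquad1+\sqrt\lambda-\lambda.$$
It has $q=(s,1-s)$ and
$$\tau\le\ln(1+\sqrt\lambda)-2\ln(1-\sqrt\lambda)<4\sqrt\lambda.$$

Both views with $s=\frac12\pm\frac\eta4$ can be measured as $V_{1/2}$, and then receive the same $p$. For one of them $|p_1-s|\ge\eta/4$. Pinsker's inequality gives $D\ge\eta^2/8>\tau$.

A deletion rule with $b$ bits has $p_1\in2^{-b-1}\mathbb Z$ on $V_s$. For $s=2^{-b-3}$, either $p_1=0$ or $p_1\ge4s$. Hence $D\ge(\sqrt{p_1}-\sqrt s)^2\ge s\ge4\sqrt\lambda>\tau$. In both cases Theorem 2(1) applies. ∎

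## V. Fully-Autonomous Networks

A *fully-autonomous network* (FAN) has no input and evolves by $\dot x=-Lx$. Its settling time is defined as before, with $e^{-Lt}-\lim_{s\to\infty}e^{-Ls}$ in place of $e^{-L_Bt}$.

For FANs, the FSN rule of [2] uses the Fiedler vector. We need only the case where this vector vanishes at a single node, the *core node*, which separates the positive agents from the negative ones. The core node then follows nobody, and every other agent follows its neighbors of smaller absolute value.

**Corollary 3.** *For every $\varepsilon\in(0,1)$ there are FANs with $n\to\infty$, a common simple eigenvalue $\lambda_2(L)$, and bounded weighted degrees except at the core node, whose settling time is $O(\ln n)$ before FSN selection and $\Omega(n^{1-\varepsilon})$ after it.*

*Proof.* Take two copies of a SAN on which FSN is slow, as provided by Corollary 1. Replace their inputs by one new agent $o$. Deleting $o$ from the Laplacian leaves $L_B\oplus L_B$, so interlacing gives $\lambda_2(L)=\lambda$.

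Let $z$ be an eigenvector for $\lambda$. Pairing its equation on one copy with $v$ gives $z_o=0$, so $z$ is a multiple of $v$ on each copy. The equation at $o$ then makes $z$ a multiple of $(v,0,-v)$. Thus $o$ is the core node, and the reduced FAN consists of two copies of the reduced SAN with input $x_o$. The original FAN settles by time $\ln(2\sqrt n)/\lambda$. ∎

## VI. Extension to General Deletion Rules

One might try to repair FSN by looking further, or by keeping some faster neighbors. The *$R$-view* of agent $i$ is the rooted subgraph induced by the agents within $R$ hops, together with its weights, leader marks, local neighbor orderings and ratios $v_j/v_i$. A *deterministic deletion rule of radius $R$* is any map from $R$-views to nonempty sets of neighbors, which retain their weights.

Let $\mathcal P_n$ be the unit-weight path with one leader at an end. Its settling time is $\Theta(n^2)$.

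**Theorem 3.** *Every deterministic deletion rule of fixed radius satisfies at least one of the following.*

1. *Its settling time on $\mathcal P_n$ is $\Omega(n^2)$.*
2. *It is $(1-\varepsilon)$-harmful for every $\varepsilon\in(0,1)$.*

The proof is in the Appendix.

## VII. Concluding Remarks

Following slower neighbors guarantees reachability, but the settling time depends on the proportions in which they are followed. These proportions must match the eigenvector current up to an explicit tolerance. Randomization or attenuation can achieve this, whereas deterministic local deletion cannot.

Several cases are not decided here. They include bias between $\tau/2$ and $\tau$, bias between $1$ and $\tau$, and large bias at leaders only. Rules that randomize or attenuate and also follow faster neighbors are not covered. We also do not know whether the threshold persists, up to constants, on unit-weight networks of a prescribed degree.

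## Appendix

### Construction of the Cascade

Fix $\lambda\in(0,1)$. A *cell* is a finite tree with weights at least one and positive values $r_i$ such that
$$\sum_jw_{ij}(r_i-r_j)=\lambda r_i$$
at every non-leaf node. Its leaves are called *terminals*. For a terminal $j$ with neighbor $j'$, put
$$g_j=w_{jj'}\frac{r_{j'}-r_j}{r_j}.$$
The terminal is an *outlet* if $g_j>0$ and an *inlet* if $g_j<0$. We require every inlet to have a larger value than every outlet. Let $I$ be the set of inlets and $\Gamma=\sum_{j\in I}|g_j|$.

Let $p$ be a probability vector on the outlets, with support $O$. Suppose that positive numbers $\alpha$ and $\mu_j$, $j\in O$, satisfy
$$\sum_{j\in O}\frac{g_j}{\mu_j}<\Gamma,\qquad\sum_{j\in O}p_j\mu_j^\alpha<1.\tag{5}$$
Set $\mu_j=1$ for inlets. Choose $\rho\in(0,1)$ so close to one that
$$1-\rho\le\lambda,\qquad\sigma:=\rho\Gamma-\rho^{-1}\sum_{j\in O}g_j/\mu_j>0.$$
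Define integers $t_j$ by
$$\rho^{t_j}<r_j\le\rho^{t_j-1}\quad(j\in O),\qquad\rho^{t_j+1}\le r_j<\rho^{t_j}\quad(j\in I),$$
and let $t_*=\max_j|t_j|$. Fix a large integer $M$. For each $N$, put $K=\lceil N^\alpha\rceil$ and build the following graph.

1. Take *hubs* $(t,m)$ for integers $|t|\le K$ and $1\le m\le N$. Hub $(t,m)$ has value $\rho^t$, *level* $t$ and *lane* $m$.
2. Take copies $(s,k)$ of the cell for $|s|\le K+t_*$ and $1\le k\le MN$. In copy $(s,k)$ multiply all values by $\rho^s$. All copies use the same neighbor orderings.
3. For $j\in I\cup O$, assign terminal $j$ of copy $(s,k)$ to the hub $(s+t_j,\lceil\mu_jk/M\rceil)$, if that hub exists. Unassigned terminals are *free*.
4. Terminals with the same index $j$ assigned to the same hub have equal values. Merge them into one node, a *port*, and join it to the hub.

**Lemma 2.** *If $M$ is large enough, independently of $N$, one can weight the port–hub edges and attach leaves so that the component of hub $(0,1)$ is a SAN with the following properties.*

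- *Its smallest eigenvalue is $\lambda$, and the values form the corresponding eigenvector.*
- *All leaders are leaves attached to free terminals, and all other added leaves are attached to hubs or free terminals.*
- *As $N\to\infty$, $\Delta$ stays bounded, $n\to\infty$, and $n=O(N^{1+\alpha})$.*

We call this SAN the *cascade*.

*Proof.* The eigen-equation already holds at non-leaf nodes of the copies. We enforce it at the remaining nodes.

*Ports.* Consider a port of index $j$ and value $y_j$, formed from $n_j$ terminals at a hub of level $t$. Its eigen-equation holds if its edge to the hub has weight
$$w=\frac{(n_jg_j+\lambda)\,y_j}{y_j-\rho^t}.$$
For an outlet, $\rho^t<y_j\le\rho^{t-1}$ and $n_j\le M/\mu_j+1$. In particular $w\ge\lambda/(1-\rho)\ge1$. Every hub has a port for each inlet, with $n_j=M$ and $\rho^{t+1}\le y_j<\rho^t$. There too $w\ge1$ once $M$ is large.

*Leaves.* Attach a leaf by an edge of weight $w\in[1,2]$ to a node of value $y$. A follower leaf satisfies its eigen-equation at the value $yw/(w-\lambda)$, and then supplies the current $y\lambda w/(w-\lambda)$. A leader leaf satisfies it at the value $yw/(w+1-\lambda)$, and then draws the current $yw(1-\lambda)/(w+1-\lambda)$.

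As $w$ varies, each of these currents fills a nondegenerate interval. A bundle of equal leaves can therefore supply, or draw, exactly $ey$ for any sufficiently large real $e$. By using both kinds of leaves, we satisfy the eigen-equation at every free terminal.

*Hubs.* A hub of level $t$ needs an additional supply of
$$-\sum_j(n_jg_j+\lambda)y_j-\lambda\rho^t\ \ge\ (\sigma M-C)\rho^t,$$
where the sum is over its ports and $C$ does not depend on $M$ or $N$. For large $M$, follower leaves alone provide this supply.

The values now form a positive eigenvector on the component of $(0,1)$. Since $\lambda>0$, the component contains a leader, and $\lambda$ is its smallest eigenvalue.

The numbers $n_j$ are bounded, and the ratio $y_j/\rho^t$ depends only on $j$. Hence only finitely many weights and bundle sizes occur. Thus $\Delta$ is bounded and $n=O(KN)$.

Finally, (5) gives an inlet $i$ and an outlet $j\in O$ with $\mu_j<1$. Since $t_j>t_i$, the component contains every hub in lane $1$ whose level is a nonnegative multiple of $t_j-t_i$. Hence $n\to\infty$. ∎

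A *station* is a hub together with its ports and leaves. A *crossing* is a passage of the dual walk through a copy from an inlet to an outlet.

**Lemma 3.** *Suppose that, under a given rule, the dual walk from hub $(0,1)$ can reach a different station or a free terminal only by a crossing. Suppose also that the outlets of successive crossings form an initial segment of an i.i.d. sequence with law $p$. Then the rule is $\kappa$-harmful for every $\kappa<\alpha/(1+\alpha)$.*

*Proof.* Let $J_1,J_2,\dots$ be the i.i.d. sequence. A copy entered from lane $m$ has $k\le Mm$, so its outlet $j$ leads to a lane at most $\mu_jm+1$. The lane after $\nu$ crossings is therefore at most $Z_\nu$, where
$$Z_0=1,\qquad Z_\nu=\mu_{J_\nu}Z_{\nu-1}+1.$$
By (5), $\sup_\nu\mathbb EZ_\nu^\alpha<\infty$. This follows from subadditivity of $x^\alpha$ if $\alpha\le1$, and from Minkowski's inequality if $\alpha>1$.

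Let $H=\lfloor N^\alpha/\ln N\rfloor$. By Markov's inequality and a union bound, the lane exceeds $N$ within $H$ crossings with probability $O(1/\ln N)$. The level changes by at most $2t_*H\le K$ during these crossings, for large $N$. With probability tending to one, the walk thus meets no free terminal, and hence no leader, before completing $H$ crossings.

Jump rates are at most $\Delta$, so the probability of $H$ jumps by time $H/(2\Delta)$ tends to zero. The probability of absorption by that time, averaged over the agents' choices, therefore tends to zero. By Markov's inequality, $T(\bar{\mathcal G})\ge H/(2\Delta)$ with probability tending to one. Now use $n=O(N^{1+\alpha})$. ∎

The next lemma produces large exponents $\alpha$.

**Lemma 4.** *Let $q$ be a positive probability vector on the outlets with $\|p-q\|_1\ge\eta>0$. Suppose that $g_j\le(1+\xi)\Gamma q_j$ for all outlets. If $\alpha\ge2$ and $(1+\xi)^\alpha(1-\eta^2/8)<1$, then (5) has a solution with this $\alpha$.*

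*Proof.* Put $\omega=1-\eta^2/8$. Cauchy–Schwarz gives $\sum_j\sqrt{p_jq_j}\le\omega$. Let $\mu_j=(\omega q_j/p_j)^{1/\alpha}$ for $j\in O$. Then $\sum_Op_j\mu_j^\alpha\le\omega<1$. By concavity of $x^{2/\alpha}$,
$$\sum_{j\in O}\frac{q_j}{\mu_j}\le\omega^{-1/\alpha}\Big(\sum_j\sqrt{p_jq_j}\Big)^{2/\alpha}\le\omega^{1/\alpha}<\frac1{1+\xi}.$$
This gives the first inequality in (5). ∎

### Proof of Theorem 2

Take as the cell the star defined by the view, with value $1$ at its center. Its outlets are the slower neighbors, with $g_j=aq_j/r_j$, and $\Gamma=c$.

In any cascade built from this cell, every center has the given view. The slower neighbors of a hub are its inlet ports, and those of an inlet port are centers. The only slower neighbor of an outlet port is its hub. Whatever the rule does at these nodes, the dual walk therefore repeats the pattern hub, inlet port, center, outlet port, until it meets a free terminal. No center is visited twice, so the outlets are independent with law $p$. The hypotheses of Lemma 3 hold, and it remains to solve (5).

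*Part 1.* Since $\tau<\infty$, we have $c>0$. Choose $0<\delta<D-\tau$ and put $\mu_j=e^\delta g_j/(cp_j)$ for $j\in O$. Then
$$\sum_{j\in O}\frac{g_j}{\mu_j}=e^{-\delta}c<\Gamma,\qquad\sum_{j\in O}p_j\ln\mu_j=\delta+\tau-D<0.$$
The second expression is the derivative of $\sum_Op_j\mu_j^\alpha$ at $\alpha=0$. Hence (5) holds for small $\alpha>0$.

*Part 2.* Choose $\alpha\ge2$ with $\alpha/(1+\alpha)>1-\varepsilon$. We have $c\ge(a-\lambda)/(1+\zeta)$, and therefore
$$\frac{g_j}{\Gamma q_j}=\frac a{r_jc}\le\frac{1+\zeta}{(1-\zeta)^2}.$$
Lemma 4 applies once $\zeta$ is small in terms of $\eta$ and $\alpha$. ∎

### Proof of Theorem 3

Number the agents of $\mathcal P_n$ starting from the leader. With $\varphi=\pi/(2n+1)$, we have $v_i=\sin(i\varphi)$ and $\lambda=2-2\cos\varphi$. Call an agent with $n/3\le i\le2n/3$ a *valve* if it keeps only its slower neighbor.

*Case 1: there is no valve for all large $n$.* Every agent in the middle third then keeps its faster neighbor. Start the dual walk $X$ at $i_0=\lfloor2n/3\rfloor$. Until it falls below $n/3$, the quantity $\max\{i_0-X,0\}^2$ has drift at most $2$. The probability of absorption by time $t$ is thus at most $2t/(n/3-1)^2$, which gives the first alternative.

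*Case 2: valves exist for infinitely many $n$.* For such an $n$, let $\Sigma$ be the segment within $R+1$ hops of a valve. Let $\gamma$ be the gap from its upper end, the end of largest value, to the next node. Then $\gamma=\Theta(1/n)$, while $\lambda=\Theta(1/n^2)$.

Build a cell from a center $o$ of value $1$ and two copies of $\Sigma$. For $w=1,2$, join the upper end of copy $w$ to $o$ by an edge of weight $w$. Scale that copy so that its upper end has value $w/(w+\gamma-\lambda)$, which gives the eigen-equation there. The two lower ends are the outlets. Attach to $o$ a further unit-weight path of $R+1$ edges, with values determined successively by the eigen-equation. Its end is the inlet.

The cell has bounded size and $\lambda/\gamma\to0$. Hence, as $n\to\infty$, all its values tend to one and
$$g_1,g_2=(1+o(1))\gamma,\qquad\Gamma=(2+o(1))\gamma.\tag{6}$$

The $R$-views of $o$, of the valves, and of the nodes between them contain no terminal. These nodes therefore make the same choices in every copy of the cell, in any cascade. The valves have the same $R$-view as in $\mathcal P_n$, so the walk cannot pass them upwards.

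In arm $w$, consider the first node that does not keep both neighbors, and let $\ell_w\le R+2$ be its distance from $o$. If it keeps only its faster neighbor, or if $o$ discards the arm, the walk from $o$ never crosses this arm. Put $C_w=0$ in that case. Otherwise the walk cannot return to $o$ after reaching this node. Excursions from $o$ reach it at the rate given by the series conductance, namely
$$C_1=\frac1{\ell_1},\qquad C_2=\frac1{\ell_2-\frac12}.$$

Each irreversible passage therefore uses arm $w$ with probability $p_w=C_w/(C_1+C_2)$, independently of earlier passages. After such a passage, the walk either completes a crossing through that arm or stays in the cell forever. If $C_1=C_2=0$, no crossing occurs and we set $p=(1,0)$. In all cases the hypotheses of Lemma 3 hold.

Since $\ell_1$ and $\ell_2$ are integers, $p_1$ lies in a finite set that depends only on $R$ and excludes $1/2$. Thus $\|p-(\frac12,\frac12)\|_1\ge\eta_R>0$.

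Given $\varepsilon$, choose $\alpha\ge2$ with $\alpha/(1+\alpha)>1-\varepsilon$. By (6), Lemma 4 applies with $q=(\frac12,\frac12)$ to the cell obtained from a sufficiently long path with a valve. Fix this cell. Lemmas 2 and 3 then give the second alternative. ∎
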